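# A Short Proof of the Witness Size Formula for One-Variable Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mitchell, Scheffer, Sharma and Stephan showed that the erasing one-variable pattern languages have unbounded VC-dimension. They also showed that, over a unary alphabet, the least word length needed to shatter $n\ge 2$ words is half the product of the first $n-1$ primes. This note gives a simpler proof of their theorem. The lower bound, originally obtained by comparing $n-1$ patterns, is derived from a single pattern applied to one explicit subset of the shattered set. The upper bound uses the original witness. Nothing beyond unique prime factorization is assumed.

## 1 Introduction

Pattern languages go back to Angluin [1], and their *erasing* variant, in which a variable may be replaced by the empty word, to Shinohara [6]. By the work of Blumer *et al.* [2], a class can be learned in Valiant's PAC model [8] only if its VC-dimension is finite. Mitchell, Scheffer, Sharma and Stephan [5, Theorem 1] proved that this condition fails already for one variable and one letter. For that case they also found exactly how long the words of a shattered set have to be.

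The question is an arithmetical one, since unary one-variable patterns describe arithmetic progressions. The closest earlier result is due to Helmbold, Sloan and Warmuth [4, Theorem 3.1], who determined the VC-dimension of the sets $e\mathbb Z$ on a bounded interval, again in terms of products of the first primes. Thomas [7] studied related classes of multiples.

In the present note we prove the theorem of [5] in full. The upper bound is a direct check on the witness given there, and we keep that witness. The simplification is in the lower bound. The original argument takes one pattern for each omitted word, extracts a prime from each pattern, and then has to compare these primes. We work in the opposite direction. We write down one number and select one word for each of its prime factors. Any pattern that generates the selected words and the shortest word turns out to generate the whole set. In a shattered set no word can therefore have been left over, so the number has many prime factors.

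Two familiar ideas lie behind this. One is that of a *spanning set*, a subset of a sample that forces all the other positive examples [3]. The other is that a greatest common divisor can be computed one prime at a time. The link between shattering, common divisors and the number of prime factors should be credited to [4].[^1]

[^1]: The account of [4] rests on recollection and on the description in [7]. Its proof was not available for comparison, and no priority over it is claimed for the arithmetical idea. The only earlier proof of Theorem 1 known to us is the one in [5].

## 2 Preliminaries

Let $\Sigma$ be an alphabet containing the letter $a$. A *one-variable pattern* is a string over $\Sigma\cup\{A\}$, where $A$ is the variable. Its *erasing language* consists of the words obtained by replacing all occurrences of $A$ by one and the same word of $\Sigma^*$. We write $p_1=2,\ p_2=3,\ \ldots$ for the primes in increasing order. The letter $p$ always denotes a prime, and an empty product equals $1$.

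**Witness Size.** A class of languages *shatters* a set $S$ if every subset of $S$ has the form $L\cap S$ for some $L$ in the class. The VC-dimension of the class is *unbounded* if it shatters arbitrarily large finite sets. Following [5], $vcdws(n)$ is the least $N$ such that the class shatters some set of $n$ words of length at most $N$.

**Unary Patterns.** If $\Sigma=\{a\}$, we identify a word with its length. A pattern with $c$ constants and $e$ occurrences of $A$ then generates
$$L(c,e)=\{c,\ c+e,\ c+2e,\ \ldots\}.$$
Hence, for $m\in L(c,e)$ and $d>0$,
$$m+d\in L(c,e)\iff e\mid d. \tag{1}$$
It makes no difference below whether patterns with $e=0$ are admitted: the upper bound does not use them, and the lower bound allows them.

## 3 VC-dimension of erasing one-variable pattern languages

The formula is stated for $n\ge2$, a restriction left implicit in [5]. For $n=1$ the witness size is $0$, since $A$ and $aA$ shatter the set consisting of the empty word.

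**Theorem 1 (Mitchell, Scheffer, Sharma and Stephan [5]).** *Over every alphabet, the erasing one-variable pattern languages have unbounded VC-dimension. Over a unary alphabet, for every $n\ge 2$,*
$$vcdws(n)=p_2\cdot p_3\cdots p_{n-1}.$$

**Proof:** Let $\Sigma=\{a\}$ and $P=p_1p_2\cdots p_{n-1}$. The formula says that $vcdws(n)=P/2$.

For the upper bound, take $S=\{0\}\cup\{P/p : p\mid P\}$. This set has $n$ elements and maximum $P/2$. Given $E\subseteq S$, let $e$ be the product of the primes $p\mid P$ with $P/p\notin E$. Then $e$ divides $P/p$ iff $p\nmid e$, that is, iff $P/p\in E$. So the languages of $A^e$ and $a^eA^e$ meet $S$ in $E\cup\{0\}$ and $E\setminus\{0\}$, respectively, and one of these sets is $E$. Thus $S$ is shattered. Enlarging the alphabet does not change which words of $a^*$ these patterns generate, so the VC-dimension is unbounded over every alphabet.

For the lower bound, let $S$ be any shattered set of $n$ numbers, let $m=\min S$, and let $D$ be the set of the $n-1$ positive differences $s-m$ with $s\in S$. For each prime $p$, choose $d_p\in D$ in which the exponent of $p$ is least. A power of $p$ that divides $d_p$ then divides every member of $D$. Put
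$$T=\{d_p : p\mid 2d_2\}.$$
Since $S$ is shattered, some $L(c,e)$ meets $S$ exactly in $\{m\}\cup(m+T)$. By (1), $T$ is the set of multiples of $e$ in $D$. In particular $e\mid d_2$, and so $e>0$.

If a prime power $p^k>1$ divides $e$, then $p\mid d_2$, so $d_p\in T$, so $p^k\mid d_p$, and therefore $p^k$ divides every member of $D$. Hence $e$ divides every member of $D$, which means $T=D$. By the definition of $T$, the number $2d_2$ must then have at least $n-1$ distinct prime factors. Thus $2d_2\ge P$ and $\max S\ge d_2\ge P/2$. ∎

For example, $n=4$ gives the witness $\{0,6,10,15\}$. Here $d_2=15$, and the prime factors $2,3,5$ of $2d_2$ select the differences $15,10,6$.

**Comparison with the Original Proof.** The lower bound in [5] has four steps:

1. For each word other than the shortest, choose a pattern omitting just that word.
2. Extract a prime from each of these $n-1$ patterns.
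3. Conclude that the primes are distinct and that each difference is divisible by $n-2$ of them.
4. Pass to the difference that belongs to the smallest of these primes.

Steps 2 and 3 need more argument than is printed. The text asks for a prime dividing one given difference and no other, and there is none for $\{0,6,10,15\}$. The natural correction is a prime dividing all the differences except the given one. This also fails, for the difference $6$ in the shattered set $\{0,4,6\}$. The argument can be repaired by first reducing to differences with greatest common divisor $1$, or by comparing the exponents of the extracted primes.

The proof above invokes shattering once and needs no such reduction. Its primes are the prime factors of one number fixed in advance, so there is no distinctness to establish and no smallest prime to discard.

In the upper bound, the only change is that the separate convention of [5] for $E\subseteq\{0\}$ is dropped. The general definition of $e$ already gives the right value, $e=P$, in that case.

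**Larger Alphabets.** The restriction to one letter is necessary for the exact formula, a point left open in [5]. The eight patterns
$$A,\quad aA,\quad Ab,\quad AA,\quad aaA,\quad abA,\quad bbA,\quad aaaA$$
cut out of $\{aa,ab,bb\}$ the whole set, the three pairs, the three singletons and the empty set, in this order. So $vcdws(3)\le2$ with two letters, whereas $vcdws(3)=3$ with one.

## 4 Conclusion

We reproved the unboundedness of the VC-dimension and the exact unary witness size for erasing one-variable pattern languages. The lower bound comes down to one observation: a finite set of at least two unary words is spanned by its shortest word together with one word for each prime factor of $2d_2$. The argument depends on the alphabet being unary, and it does not determine how the witness size grows over larger alphabets.
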